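\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[thm]{Question}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\ensuremath{\mathscr{P}}}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lg}{\mathsf L}
\newcommand{\Sh}{\mathsf S}
\DeclareMathOperator{\mex}{mex}
\DeclareMathOperator{\lcm}{lcm}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Three-move subtraction games with arbitrary seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A \emph{seed} assigns arbitrary nim-values to the terminal positions of a
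subtraction game. We determine how fast the eventual periods of seeded
three-move games can grow. If the moves $a<b<c$ have greatest common divisor one,
then, for every seed, the \P-positions have period less than $2c^2$, the
positions of nim-values zero and one have a common period at most $2c^3$, and the
nim-sequence has period at most $4c^4$. A single family of seeded games attains
all three exponents. For coprime additive rulesets, where $c=a+b$, the sharp
exponents are $2$, $2$ and $3$. Without the coprimality condition, the longest
period over all seeds and all three-move rulesets with $c\le N$ is
$\exp\Theta((N\log N)^{2/3})$. The proofs start from a classification of the
periodic patterns of \P-positions, which extends the bracket expression for
additive games recently proved by Larsson and Manabe.
\end{abstract}

\maketitle

\section{Introduction}

Alice and Bob remove two, five or seven counters at a time from a heap, and they
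have agreed to allow an overdraft. When a move takes the heap below zero, the
debt is exchanged for a nim heap, according to a table fixed in advance, and play
continues there. Whoever moves last wins. The table concerns only the very end of
the game. How much can it matter when the heap is large?

Such a table is called a \emph{seed}. Formally, let $S=\{a,b,c\}$, with
$0<a<b<c$. A seed is a list of non-negative integers $G(-c),\dots,G(-1)$, and the
\emph{nim-value} of a heap of size $n\ge 0$ is
\begin{equation}\label{eq:mex}
  G(n)=\mex\{G(n-a),\,G(n-b),\,G(n-c)\},
\end{equation}
where $\mex$ denotes the least non-negative integer missing from a set. Thus
$G(n)\le 3$. The heaps of value zero are the \P-positions, which the player to
move loses. The constant seed $4$ is invisible to \eqref{eq:mex}, and gives the
ordinary {\sc subtraction game} \cite{WW}. The constant seed $0$ gives, up to a
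shift, the sink convention of \cite{Bhagat}.

The ordinary game $\{2,5,7\}$ has period $22$. Table~\ref{tab:44} shows it with
another seed. The zeros and the ones still repeat after $22$ heaps, but the twos
and the threes need $44$.

\begin{table}[ht]
\caption{Nim-values for $S=\{2,5,7\}$ with the seed $2,3,1,2,3,1,1$.}
\label{tab:44}
\centering\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{|l|*{22}{c}|}
\hline
Heaps $0$--$21$  &0&0&2&3&0&2&2&1&1&3&0&1&3&0&0&2&2&1&3&2&1&1\\ \hline
Heaps $22$--$43$ &0&0&3&2&0&3&2&1&1&2&0&1&2&0&0&2&3&1&2&3&1&1\\ \hline
\end{tabular}
\end{table}

So there are several periods to consider. Let $\W_i$ be the set of heaps of value
$i$. We write $\pi_0$ for the least eventual period of $\W_0$, $\pi_1$ for that
of the pair $(\W_0,\W_1)$, and $\pi$ for that of $G$. Then
$\pi_0\mid\pi_1\mid\pi$. Golomb's pigeonhole argument \cite{Golomb} shows that
these periods exist, with bounds exponential in $c$.

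Seeds were proposed by Alth\"ofer and B\"ultermann \cite{AB}, and their periods
are among the open problems in Flammenkamp's thesis \cite{Flam}. Mikl\'os and
Post \cite[Theorem~23]{MP} found three-move rulesets and seeds with
$\pi_0=\exp\Omega(\sqrt c)$. Their seeds consist of outcomes, and Larsson and
Saha \cite[Section~4]{LS} asked whether seeds of nim-values give still longer
periods. We show that they do when the moves are coprime, and we find the exact
exponents.

\begin{thm}[Main Theorem]\label{thm:main}
Let $0<a<b<c$ and $\gcd(a,b,c)=1$.
\begin{itemize}
\item[(i)] For every seed,
\[
  \pi_0<2c^2,\qquad \pi_1\le 2c^3,\qquad \pi\le 4c^4 .
\]
\item[(ii)] These exponents are sharp. For every positive
$q\equiv 7\pmod{390}$, the coprime ruleset $\{26q-15,\,26q+15,\,60q\}$ has a seed
with
\[
  \pi_0=60q^2+56q-15,\qquad \pi_1=(2q-1)\pi_0,\qquad \pi\ge(3q-2)\pi_1 .
\]
\item[(iii)] If $c=a+b$, then $\pi_1<4c^2$ and $\pi\le 4c^3$ for every seed.
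These exponents are sharp as well: for $q\ge 2$, the ruleset $\{2q-1,2q+1,4q\}$
has a seed with $\pi_0=4q^2+4q-1$ and $\pi\ge(2q-1)\pi_0$.
\end{itemize}
\end{thm}

Superpolynomial periods with three moves therefore require a common divisor,
which splits the game into independent residue classes. Our second result
measures this effect. In particular, no choice of seeds gives three-move games
exponential periods.

\begin{thm}[Longest Periods]\label{thm:growth}
Let $M_0(N)$ and $M(N)$ be the largest values of $\pi_0$ and $\pi$, respectively,
over all three-move rulesets with $c\le N$, coprime or not, and all seeds. There
are constants $C_1,C_2>0$ such that, for all large $N$,
\[
  C_1(N\log N)^{2/3}\le\log M_0(N)\le\log M(N)\le C_2(N\log N)^{2/3}.
\]
The lower bound is attained by additive rulesets.
\end{thm}

Our starting point is the work of Larsson and Manabe \cite{LM} on the ordinary
game $\{a,b,a+b\}$. For $\delta=b-a$, with $a<\delta<2a$ and $\gcd(a,\delta)=1$,
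they determine all nim-values, and prove the formula from \cite{WW} for the
\P-positions,
\[
  w_n=n+a\lfloor n/a\rfloor+b\lfloor n/\delta\rfloor .
\]
They ask which nim-value seeds lead to similar bracket expressions. Observe that
their expression splits into two parts:
\[
  w_{\delta m+am'}=w_{\delta m}+w_{am'} .
\]
The first summand has gaps $2b$ and $2b+a$, and the second has gaps $2a$ and
$2a+b$. This splitting persists for other seeds and other rulesets.
Theorem~\ref{thm:sumset} says that, for three coprime moves and any seed, the
\P-positions eventually either repeat with the sum of two moves, or form a sumset
of three sequences with at most two gap sizes each. In the additive case the
third sequence is constant. The three indices serve as coordinates, in which the
ones travel along straight lines and the twos and threes along non-crossing
threads. Each of these two layers can multiply the period by a factor of order
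$c$.

\begin{remark}
Mikl\'os and Post \cite{MP} solve the seeded outcome problem for two moves, and
the ordinary outcome problem for additive rulesets. Defant, Joseph, Macauley and
McDonough \cite{DJMM} classify the orbits obtained by toggling independent sets
of a cycle. Their recurrence is the outcome recurrence of $\{1,n-1,n\}$, and they
solve it by two commuting bijections that act transitively on the live entries.
That idea is theirs. Section~\ref{sec:zero} extends it to three bijections, which
need not commute.

For the ordinary game, the bound on $\pi_0$ in Theorem~\ref{thm:main} gives the
quadratic bound conjectured in \cite{AB}. We do not address the finer conjectures
of Flammenkamp and Ward \cite{Flam,Ward}; see \cite{Mori} for recent cases. Guy
conjectured that ordinary three-move games have at most cubic periods (see
\cite{Now}). By part~(ii), this does not extend to seeded games. All our lower
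bounds use specially chosen seeds.
\end{remark}

Section~\ref{sec:zero} classifies the \P-positions. Section~\ref{sec:higher}
turns the mex-rule for the other values into a local rule on a cubic lattice.
Sections~\ref{sec:one} and~\ref{sec:two} analyze this rule, first for the value
one and then for the values two and three. Section~\ref{sec:ex} constructs the
long periods, Section~\ref{sec:proof} proves the two theorems, and
Section~\ref{sec:open} lists some questions.

\section{The \P-positions form a sumset}\label{sec:zero}

Until the proof of Theorem~\ref{thm:growth}, we assume $\gcd(a,b,c)=1$. The
periodic part of a nim-sequence extends to a solution of \eqref{eq:mex} on all of
$\Z$. Conversely, a solution on $\Z$ arises from a seed, and it is periodic: its
windows of length $c$ evolve under a map of a finite set, and a window with an
infinite past lies on a cycle. So from now on $G$ is a solution on $\Z$. We will
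often use that a monotone periodic sequence is constant.

Let $a_1,a_2,a_3$ be the moves, in any order. The letters $i,j,k$ denote $1,2,3$
in some order, $e_1,e_2,e_3$ are the unit vectors, $\one=e_1+e_2+e_3$, and
$\Delta=e_1+e_2$. The map
\[
  \phi:\Z^3\to\Z,\qquad \phi(x)=a_1x_1+a_2x_2+a_3x_3,
\]
is onto. We write $G(x)$ for $G(\phi(x))$, so that the options of $x$ are the
points $x-e_i$. The set $P=\{x:G(x)=0\}$ is a \emph{kernel}: a point belongs to
it if and only if none of its options does. It is also \emph{periodic}, that is,
invariant under a subgroup of finite index.

\begin{lemma}[Steps]\label{lem:steps}
Let $P$ be a periodic kernel.
\begin{itemize}
\item[(i)] For $x\in P$, exactly one of $x+e_j+e_k$ and $x+e_j+e_k-e_i$ lies in
$P$. Call it $\sigma_ix$, and call the step \emph{long} in the first case and
\emph{short} in the second. The map $\sigma_i$ is a bijection of $P$.
\item[(ii)] If $y+e_i$ and $y+e_j$ lie in $P$, then so does $y-e_k$.
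\item[(iii)] If $\sigma_i$ and $\sigma_j$ are both short at $x$, then
$\sigma_i\sigma_jx=\sigma_j\sigma_ix=x+2e_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The options $x+e_j$ and $x+e_k$ of $x+e_j+e_k$ are not in $P$, so the third
option decides. Two points with the same image would differ by $e_i$, so
$\sigma_i$ is injective. It commutes with the periods of $P$, and so it induces
an injection of a finite quotient. Hence it is onto.

(ii) The point $\sigma_j^{-1}(y+e_i)$ is $y-e_k$ or $y-e_k+e_j$, and the latter
is an option of $y+e_j$.

(iii) We have $\sigma_i\sigma_jx\in\{x+2e_k,\,x+2e_k+e_i\}$, and similarly with
$i$ and $j$ exchanged. If $x+2e_k\notin P$, then (ii) gives $x+e_k\in P$, which
is impossible.
\end{proof}

\begin{lemma}[Reachability]\label{lem:cover}
Let $P'\subset\Z^3$ be non-empty, with three bijections $\sigma_i$ that move each
point by a long or a short step and satisfy Lemma~\ref{lem:steps}(iii). Then
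every point of $\Z^3\setminus P'$ has an option in $P'$. In particular, a
non-empty subset of a periodic kernel that is invariant under all
$\sigma_i^{\pm1}$ is the whole kernel.
\end{lemma}

\begin{proof}
Let $R=P'+\{0,e_1,e_2,e_3\}$ and $x\in P'$. The point $x+e_j+e_k$ is $\sigma_ix$
or $\sigma_ix+e_i$, so it lies in $R$. Next consider $x+2e_k$. If $\sigma_i$ and
$\sigma_j$ are short at $x$, it lies in $P'$. Otherwise, say, $\sigma_j$ is long
at $x$. Put $y=\sigma_k^{-1}\sigma_jx$. Then $x+2e_k$ is $y+e_j+e_k$ or $y+e_j$,
and again it lies in $R$. Thus $R+e_i\subset R$ for all $i$. All coordinates of
$(\sigma_1\sigma_2\sigma_3)^{-n}x$ tend to $-\infty$, and hence $R=\Z^3$.
\end{proof}

\begin{lemma}[Dichotomy]\label{lem:dich}
Let $P$ be a periodic kernel that is not invariant under any $e_i+e_j$. Then, for
all $x\in P$ and $i\ne j$, the step $\sigma_i$ has the same length at $\sigma_jx$
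as at $x$. In particular, the three bijections commute.
\end{lemma}

\begin{proof}
We may take $x=0$ and $\{i,j\}=\{1,2\}$. Two short steps are covered by
Lemma~\ref{lem:steps}(iii). If both steps are long, then $(0,1,1),(1,0,1)\in P$.
Hence $(0,1,2),(1,0,2)\notin P$, and both second steps are long.

Now let $\sigma_1$ be short and $\sigma_2$ long at $0$. If $(0,1,2)\in P$, then
both second steps end there, and they have the required lengths. Otherwise
$\sigma_2\sigma_10=(0,0,2)$, and $P$ contains
\[
  B=\{(0,0,0),\,(-1,1,1),\,(1,0,1),\,(0,0,2)\}.
\]
We claim that $P$ then contains $B-\Delta$. Lemma~\ref{lem:steps}(ii) at
$y=(0,0,1)$ gives $(0,-1,1)\in P$, and at $y=(0,-1,0)$ it then gives
$(-1,-1,0)\in P$. Since $(-1,0,1)$ is an option of $(-1,1,1)$, we get
$\sigma_1(-1,-1,0)=(-2,0,1)$. Since $(-1,0,2)$ is an option of $(0,0,2)$, we get
$\sigma_2(-2,0,1)=(-1,-1,2)$. This proves the claim. By iteration and
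periodicity, $\Z\Delta\subset P$.

Let $P^*$ be the union of the lines $y+\Z\Delta$ contained in $P$. If $\sigma_1$
is long at $y\in P^*$, then $y+(0,2,1)\notin P$, so $\sigma_1$ is long at
$y+\Delta$. By periodicity, its length is constant on the line, and so
$\sigma_1P^*\subset P^*$. The same holds for $\sigma_2$, and $\sigma_3$ maps each
line to itself. Since $P^*$ is periodic, these inclusions are equalities.
Lemma~\ref{lem:cover} gives $P^*=P$, contrary to the hypothesis.
\end{proof}

Take three periodic two-sided words in the letters $\Lg$ (long) and $\Sh$
(short). Let word $i$ have least period $p_i$, with $r_i$ short letters per
period. Define $v_i:\Z\to\Z^3$ by $v_i(0)=0$ and
\[
  v_i(t+1)-v_i(t)=
  \begin{cases}
    e_j+e_k,&\text{if letter $t$ of word $i$ is $\Lg$},\\
    e_j+e_k-e_i,&\text{if it is $\Sh$}.
  \end{cases}
\]
For a base point $x_0$ and $m\in\Z^3$, put
$x(m)=x_0+v_1(m_1)+v_2(m_2)+v_3(m_3)$. We will need the integers
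\begin{align}
  U_i&=\phi(v_i(p_i))=p_i(a_j+a_k)-r_ia_i,\label{eq:U}\\
  D&=\det\bigl(v_1(p_1),v_2(p_2),v_3(p_3)\bigr)\notag\\
   &=2p_1p_2p_3+r_1p_2p_3+p_1r_2p_3+p_1p_2r_3-r_1r_2r_3\ \ge\ 2p_1p_2p_3.
   \label{eq:D}
\end{align}

\begin{lemma}[Anti-collision]\label{lem:anti}
For any three periodic words, the map $m\mapsto x(m)$ is injective, and its image
is a kernel. The translations that preserve this kernel form the lattice
$\Lambda$ spanned by the vectors $v_i(p_i)$. Moreover, $x(m)+e_i=x(m')+e_j$, with
$i\ne j$, only if $m-e_i=m'-e_j$ and the steps $i$ and $j$ at $x(m-e_i)$ are both
long.
\end{lemma}

\begin{proof}
Let $\mu=m'-m$ and $t=\mu_1+\mu_2+\mu_3$. Then $v=x(m')-x(m)$ equals
$t\one-\theta$, where $\theta_i$ lies between $\mu_i$ and $2\mu_i$, and equals
$\mu_i$ only if all letters passed in word $i$ are long. Suppose that $v$ is $0$,
$e_1$ or $e_1-e_2$. If $t\ge1$, then all $\theta_i=t-v_i$ are non-negative, and
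$t\ge\sum_i\lceil\theta_i/2\rceil>t$. If $t\le-1$, then all $\theta_i\le0$, and
$|t|\ge\sum_i|\theta_i|/2\ge3|t|/2$. Hence $t=0$ and $\mu=\theta=-v$. This
excludes $v=e_1$, and it proves the injectivity and the last assertion. By
symmetry no move joins two points of the image, which is therefore a kernel, by
Lemma~\ref{lem:cover}.

A translation that preserves the kernel commutes with the $\sigma_i$, so it has
the form $x(m)\mapsto x(m+\mu)$. It preserves the lengths of steps, so
$p_i\mid\mu_i$. Conversely, each such $\mu$ gives a translation.
\end{proof}

The set $\phi(x(\Z^3))$ is a sumset of three integer sequences, of which the
$i$th has its gaps in $\{a_j+a_k,\ a_j+a_k-a_i\}$.

\begin{thm}[Sumset Theorem]\label{thm:sumset}
Let $\gcd(a,b,c)=1$.
\begin{itemize}
\item[(i)] For a solution $G$ on $\Z$, either $\pi_0$ divides the sum of two
distinct moves, or $P=x(\Z^3)$ for three periodic words with all $r_i\ge1$. In
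the latter case $\pi_0=D=\gcd(U_1,U_2,U_3)$.
\item[(ii)] Conversely, if three periodic words satisfy $D\mid U_i$ for all $i$,
then $x(\Z^3)$ is invariant under $\ker\phi$, and its image under $\phi$ gives the
\P-positions for some seed, with $\pi_0=D$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose that the first alternative fails. By Lemmas~\ref{lem:cover}
and~\ref{lem:dich}, $P$ consists of the points
$\sigma_1^{m_1}\sigma_2^{m_2}\sigma_3^{m_3}x_0$, and the length of $\sigma_i$ at
such a point depends only on $m_i$. This defines three words. They are periodic,
because $\sigma_i$ permutes a finite quotient of $P$. If $r_i=0$, then $P$ is
invariant under $e_j+e_k$, which was excluded. Lemma~\ref{lem:anti} gives
$\Lambda=\phi^{-1}(\pi_0\Z)$. Comparing indices, $D=\pi_0$, and applying $\phi$,
$\gcd(U_1,U_2,U_3)=\pi_0$.

(ii) We have $\Lambda\subset\phi^{-1}(D\Z)$, and both lattices have index $D$. So
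they are equal, and they contain $\ker\phi$. Take the seed that is zero on the
sumset and one elsewhere.
\end{proof}

\section{A local rule for the higher nim-values}\label{sec:higher}

The first alternative of Theorem~\ref{thm:sumset}(i) gives only short periods.

\begin{lemma}\label{lem:degenerate}
If $\pi_0\mid a_1+a_2$, then $\pi\mid 2a_3(a_1+a_2)$. In particular $\pi<4c^2$.
\end{lemma}

\begin{proof}
The set $P$ is $\Delta$-invariant. For $x\in P+e_3$, the options of $x+\Delta$
are $x+e_1$, $x+e_2$ and a point of $P$. None of them has the value $G(x)$, so
$G(x+\Delta)\le G(x)$. Hence $G$ is $\Delta$-invariant on $K=P\cup(P+e_3)$.

If $x\notin K$, then, say, $x-e_1\in P$. The point $\sigma_1^{-1}(x-e_1)$ is
$x-\Delta-e_3$ or $x-e_2-e_3$, and the former is not in $P$. So both $x-e_1$ and
$x-e_2$ lie in $K$.

It follows that, for every heap $n$, we have $G(n)=\psi_n(G(n-a_3))$, where the
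map $\psi_n$ depends only on $n$ modulo $a_1+a_2$ and takes at most two values.
Put $\ell=a_3(a_1+a_2)$. Then $(G(n+t\ell))_{t\in\Z}$ is a periodic orbit of one
map with at most two values, and so its period divides $2$.
\end{proof}

From here to the end of Section~\ref{sec:two}, we assume the second alternative.
We call $m\in\Z^3$ a \emph{site}. The plane $m_i=t$ is long or short according to
letter $t$ of word $i$, and we say that direction $i$ is long or short at its
sites. The \emph{edge} from $m-e_i$ to $m$ represents the position $x(m)+e_i$,
and carries its nim-value. Every position outside $P$ is represented.

Fix a site $m$, and let $A_i$ and $A_i'$ be the values of its incoming and
outgoing edges in direction $i$. The outgoing edge represents $x(m)+e_j+e_k$ if
$i$ is short, and $x(m)+\one$ if $i$ is long. Listing the options, we obtain
\begin{equation}\label{eq:local}
  A_i'=
  \begin{cases}
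    \mex\{0,A_j,A_k\},&\text{if $i$ is short},\\
    \mex\bigl(\{0\}\cup\{A_l': l\text{ is short}\}\bigr),&\text{if $i$ is long}.
  \end{cases}
\end{equation}
Conversely, any edge values in $\{1,2,3\}$ that obey \eqref{eq:local} define a
solution of the mex-rule on $\Z^3$. Indeed, by Lemma~\ref{lem:anti}, two edges
represent the same position only if they leave one site in long directions, and
then \eqref{eq:local} gives them the same value.

We split \eqref{eq:local} into two layers. The \emph{signal} of an edge is $1$ if
its value is one, and $0$ otherwise. The signals $\alpha_i,\alpha_i'$ obey
\begin{equation}\label{eq:signal}
  \alpha_i'=
  \begin{cases}
    \neg(\alpha_j\vee\alpha_k),&\text{if $i$ is short},\\
    \alpha_i\vee\alpha_j\alpha_k,&\text{if $i$ is the only long direction},\\
    \alpha_i\vee\alpha_j,&\text{if $i,j$ are long and $k$ is short},\\
    1,&\text{if all directions are long}.
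  \end{cases}
\end{equation}
An edge of signal $0$ is \emph{high}; its value is two or three. For a high
outgoing edge in direction $i$, the rest of \eqref{eq:local} reads as follows.
\begin{itemize}
\item[(H1)] If $i$ is short, and exactly one of the incoming edges $j,k$ is high,
we call that edge the \emph{parent}. The two values differ.
\item[(H2)] If $i$ is the only long direction, and exactly one of the incoming
edges $j,k$ is high, the parent is the incoming edge $i$. The two values agree.
\item[(H3)] Otherwise there is no parent, and the value is two.
\end{itemize}
The position of a parent is one or two moves below that of its child.

\section{The structure of the nim-value one positions}\label{sec:one}

In this section we bound $\pi_1$. We first show that, in a periodic solution, the
signals in the short planes pass unchanged through the long planes. We then find
a symmetry of these signals, and finally we return to the long planes.

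\subsection{Blocks}
Cut word $i$ into factors $\Lg^{n}\Sh$, with $n\ge0$, and number them
consecutively by $z_i\in\Z$. This cuts the lattice of sites into \emph{blocks}
$z\in\Z^3$. In direction $i$, a block has long planes numbered $1,\dots,n_i$,
where $n_i$ depends only on $z_i$, followed by one short plane. Its
\emph{corner} is the site with no long direction. Its \emph{spine} $j$ consists
of the $n_j$ sites at which $j$ is the only long direction.

Every edge lies in two planes. It is a \emph{main}, \emph{side} or \emph{inner}
edge according as none, one or both of them are long. We name the following
signals, and omit $z$ when the block is understood.
\begin{itemize}
\item The main edges in direction $j$ have signals $s_j(z,t)$, for
$1\le t\le n_j+1$. The first, $s_j(z)=s_j(z,1)$, enters the block. The last,
$\tilde s_j(z)=s_j(z,n_j+1)$, enters the corner.
\item The side edge that enters the block in direction $i$, within the long
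$j$-plane number $t$, has signal $f_{ij}(z,t)$. The edge on the same line that
enters spine $j$ has signal $\tilde f_{ij}(z,t)$.
\end{itemize}
Put $s=(s_1,s_2,s_3)$ and $\|f_{ij}\|=\bigvee_tf_{ij}(t)$, which is $0$ if
$n_j=0$. By the third line of \eqref{eq:signal},
\begin{equation}\label{eq:face}
  \tilde f_{ij}(t)=
  \begin{cases}
    f_{ij}(t),&\text{if }n_i=0,\\
    f_{ij}(1)\vee\dots\vee f_{ij}(t)\vee\|f_{ji}\|,&\text{if }n_i>0.
  \end{cases}
\end{equation}
The first two lines give
\begin{align}
  s_j(z,t+1)&=s_j(z,t)\vee\tilde f_{ij}(z,t)\tilde f_{kj}(z,t),\label{eq:spine}\\
  f_{ij}(z+e_i,t)&=\neg\bigl(s_j(z,t)\vee\tilde f_{kj}(z,t)\bigr),\label{eq:side}\\
  s_i(z+e_i)&=\neg\bigl(\tilde s_j(z)\vee\tilde s_k(z)\bigr).\label{eq:corner}
\end{align}

\begin{lemma}\label{lem:mono}
If word $i$ has a long letter, then, in every block, $f_{ij}(t)$ is
non-decreasing in $t$ and $f_{kj}(t)$ is non-increasing in $t$. Consequently, for
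all words,
\begin{equation}\label{eq:face2}
  \tilde f_{ij}(t)=f_{ij}(t)\vee\|f_{ji}\| .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $f_{ij}$ decreases from $t$ to $t+1$ in block $z$. In block $z-e_i$
we have $s_j(t)=\tilde f_{kj}(t)=0$, hence $s_j(t+1)=0$, and hence
$\tilde f_{kj}(t+1)=1$. By \eqref{eq:face}, $f_{kj}$ increases there from $t$ to
$t+1$.

Suppose that $f_{kj}$ increases from $t$ to $t+1$ in block $y$. In block $y-e_k$
we have $s_j(t+1)=\tilde f_{ij}(t+1)=0$, hence $s_j(t)=0$, and hence
$\tilde f_{ij}(t)=1$. By \eqref{eq:face}, this block has $n_i=0$, and $f_{ij}$
decreases in it.

Starting from either event and alternating the two steps, we find that $n_i=0$
for all sufficiently negative $z_i$. By periodicity, word $i$ has no long letter.
\end{proof}

\subsection{Main signals cross the long planes unchanged}
Let $E$, $X_i$ and $F$ be the sets of blocks with $s=0$, $s=e_i$ and $s=\one$,
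respectively.

\begin{lemma}[Transparency]\label{lem:transp}
Every block lies in $E\cup X_1\cup X_2\cup X_3\cup F$ and satisfies $\tilde s=s$.
Moreover, $F=E+\one$.
\end{lemma}

\begin{proof}
We will twice use the following fact about a single block, for $t\le n_j$:
\begin{equation}\label{eq:shield}
  s_j(t)=0\ \text{ and }\ \tilde f_{kj}(t')=0\text{ for all }t'\ge t
  \quad\Longrightarrow\quad \tilde s_j=0\ \text{ and }\ \tilde s_k=s_k.
\end{equation}
The first conclusion follows from \eqref{eq:spine}. The second is trivial if
$n_k=0$. If $n_k>0$, then $\tilde f_{kj}(n_j)=0$ forces $f_{kj}$ and $f_{jk}$ to
vanish identically, by \eqref{eq:face}. Then $\tilde f_{jk}$ vanishes too, and
\eqref{eq:spine} applies.

\smallskip\noindent
\emph{Step 1: if $z\in E$, then $\tilde s(z)=0$.} Otherwise we may assume that
$\tilde f_{13}(z,t)=\tilde f_{23}(z,t)=1$ for some $t$. By \eqref{eq:face2} and
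the symmetry between $1$ and $2$, there are two cases.

\emph{Case 1:} $f_{13}(z,t)=f_{23}(z,t)=1$. By \eqref{eq:side},
$s_3(t)=\tilde f_{23}(t)=0$ in block $z-e_1$, and $\tilde f_{13}(t)=0$ in block
$z-e_2$. Thus $f_{23}(z-e_1,t)=f_{13}(z-e_2,t)=0$. Both of these signals leave
block $y=z-\Delta$. So, in $y$, either $s_3(t)=1$ or
$\tilde f_{13}(t)=\tilde f_{23}(t)=1$, and in both cases $s_3(y,t+1)=1$.
Therefore $s_2(z-e_1)=0$, and $f_{23}(z-e_1,t')=0$ for all $t'>t$. Also
$\|f_{32}(z-e_1)\|\le\tilde f_{23}(z-e_1,t)=0$. Now \eqref{eq:face2} and
\eqref{eq:shield} give $\tilde s_3=\tilde s_2=0$ in block $z-e_1$. Hence
$s_1(z)=1$, a contradiction.

\emph{Case 2:} $f_{31}(z,u)=1$ for some $u$. Then $s_1(u)=\tilde f_{21}(u)=0$ in
block $z-e_3$. Word $3$ has a long letter, so $f_{21}$ is non-increasing, and
\eqref{eq:shield} gives $\tilde s_1=0$ and $\tilde s_2=s_2$ in that block. Since
$s_3(z)=0$, we get $s_2(z-e_3)=1$. This has two consequences. First,
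$\|f_{32}(z)\|=0$. Second, $\tilde s_1(y)=0$ for $y=z-e_2-e_3$. Since
$f_{21}(z-e_3,u)=0$, equation \eqref{eq:side} gives $\tilde f_{31}(y,u)=1$, and
then \eqref{eq:spine} gives $\tilde f_{21}(y,u)=0$. Hence $f_{31}(z-e_2,u)=1$, so
$\tilde f_{13}(z-e_2,t)=1$, and so $f_{23}(z,t)=0$. Altogether
$\tilde f_{23}(z,t)=0$, a contradiction.

\smallskip\noindent
\emph{Step 2: $E+\one\subset F$.} Let $z\in E$. By Step~1, $s_i(z+e_i)=1$ for all
$i$. So $s_i$, $s_j$, $f_{ij}$ and $f_{ji}$ all vanish in block $z+e_i+e_j$.
Hence $\tilde s_i=\tilde s_j=0$ there, and $s_k(z+\one)=1$.

\smallskip\noindent
\emph{Step 3: counting.} In a fundamental domain for the periods, let $N_l$ be
the number of blocks with $s_1+s_2+s_3=l$. Among those with $l=1$, let $N_1'$
have $\tilde s\ne s$. By \eqref{eq:corner}, a corner sends out three ones if it
receives none, one if it receives one, and none otherwise. The blocks send out as
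many ones on main edges as they receive, and so
\[
  3N_0+N_1-N_1'=N_1+2N_2+3N_3 .
\]
By Step~2, $N_0\le N_3$. Hence $N_1'=N_2=0$ and $N_0=N_3$, which proves the
lemma.
\end{proof}

The rules now simplify to
\begin{align}
  s_i(z+e_i)&=\neg\bigl(s_j(z)\vee s_k(z)\bigr),\label{eq:s}\\
  f_{ij}(z+e_i,t)&=\neg\bigl(s_j(z)\vee f_{kj}(z,t)\vee\|f_{jk}(z)\|\bigr).
  \label{eq:f}
\end{align}

\subsection{One direction is missing}

\begin{lemma}\label{lem:missing}
At least one of $X_1,X_2,X_3$ is empty. If $X_3$ is empty, then $s$ is
$\Delta$-invariant, $s_3=s_1s_2$, and
\begin{equation}\label{eq:comp}
  s_1(z)+s_2(z+e_2)=s_2(z)+s_1(z+e_1)=1\quad\text{for all }z.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of $X_3$. Checking \eqref{eq:s} on the five
kinds of blocks, we see that both sums in \eqref{eq:comp} equal $1-\chi(z)$.
Hence
\begin{equation}\label{eq:tele}
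  s_1(z+\Delta)-s_1(z)=\chi(z)-\chi(z+e_2),
\end{equation}
and likewise with $1$ and $2$ exchanged. The assertions about empty $X_3$ follow.

Let $z\in X_1$. Then $s_1(z+e_1)=1$, so $s_3(z+e_1+e_3)=0$. If $z+e_1+e_3$ is not
in $X_1$, then $s_1$ vanishes there as well. Thus
\begin{equation}\label{eq:turn}
  z+e_1+e_3\notin X_1\quad\Longrightarrow\quad s_2(z+\one)=1,
\end{equation}
and likewise with $2$ and $3$ exchanged. Since $z+\one\notin F$, at least one of
$z+e_1+e_2$ and $z+e_1+e_3$ lies in $X_1$. In the same way, each block of $X_3$
has a successor in $X_3$ in the next plane $z_3=\text{const}$. By periodicity, if
$X_3$ is non-empty, then it meets every such plane.

We claim that a non-empty $X_1$ contains a line in direction $e_1+e_3$ or
$e_1+e_2$. If it is not invariant under $e_1+e_3$, choose $z\in X_1$ with
$z+e_1+e_3\notin X_1$. Then $z+\Delta\in X_1$. By \eqref{eq:turn},
$s_1(z+\one+e_1)=0$, so $(z+\Delta)+e_1+e_3\notin X_1$. By induction and
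periodicity, $z+\Z\Delta\subset X_1$, as claimed.

By symmetry, we may assume that the line has direction $\Delta$. By
\eqref{eq:tele}, $\chi$ has the same mean on all lines in direction $\Delta$
within one plane $z_3=\text{const}$. On our line the mean is zero. So $X_3$
misses a plane, and it is empty.
\end{proof}

\subsection{The period of the ones}
The translations in $\Lambda$ act on the blocks as the group
$\Gamma=r_1\Z\times r_2\Z\times r_3\Z$. The element
$(\nu_1r_1,\nu_2r_2,\nu_3r_3)$ increases heap sizes by $\sum_i\nu_iU_i$, which we
call its \emph{shift}. Translations of shift zero preserve all values. So a
quantity that is invariant under one translation of shift $H$ is invariant under
all translations whose shift is a multiple of $H$. We then say that it has
\emph{heap-period} $H$.

The translation $\tau_k=r_ir_j(e_i+e_j)\in\Gamma$ has shift
\[
  H_k=r_jU_i+r_iU_j=(r_jp_i+r_ip_j)a_k+r_j(p_i-r_i)a_j+r_i(p_j-r_j)a_i .
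\]
The three coefficients add up to $2p_ip_j-2(p_i-r_i)(p_j-r_j)$. Hence
\begin{equation}\label{eq:H}
  D\mid H_k\qquad\text{and}\qquad 0<H_k\le 2cp_ip_j .
\end{equation}

\begin{prop}\label{prop:one}
Suppose that $X_k$ is empty. Let $H$ be the least common multiple of $H_k$ and of
those $H_l$ for which word $l$ has a long letter. Then $\pi_1\mid H$.
\end{prop}

\begin{proof}
Take $k=3$. By Lemma~\ref{lem:missing}, $s$ has heap-period $H_3$. By
\eqref{eq:signal}, the $s_i$ and the $f_{ij}$ determine all other signals, so it
remains to treat the $f_{ij}$. Note that, by \eqref{eq:f}, $f_{ij}$ vanishes in
block $z$ whenever $s_j(z-e_i)=1$.

\smallskip\noindent
\emph{Step 1: unobstructed staircases in a long $3$-plane.} Fix $z$ and $t$, with
$s_3(z)=s_3(z+e_2)=0$. For $y\in z+\Z\Delta$ we have
\begin{align*}
  f_{23}(y+e_2,t)&=\neg\bigl(f_{13}(y,t)\vee\|f_{31}(y)\|\bigr),\\
  f_{13}(y+\Delta,t)&=\neg\bigl(f_{23}(y+e_2,t)\vee\|f_{32}(y+e_2)\|\bigr).
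\end{align*}
By \eqref{eq:comp}, one of $s_1(z-e_3)$ and $s_2(z+e_2-e_3)$ equals $1$. Since
$s$ is $\Delta$-invariant, either $\|f_{31}(y)\|=0$ for all these $y$, or
$\|f_{32}(y+e_2)\|=0$ for all these $y$. In both cases $f_{13}(y,t)$ and
$f_{23}(y+e_2,t)$ are monotone along the line, and hence constant.

It follows that $\kappa=s_2\vee\|f_{23}\|$ is $\Delta$-invariant. Indeed, if
$s_2(y)=0$, then $s_3(y)=0$. Either $s_3(y-e_2)=1$, and $f_{23}$ vanishes on
$y+\Z\Delta$, or the above applies with $z=y-e_2$.

\smallskip\noindent
\emph{Step 2: the long $2$-planes and $1$-planes.} Suppose that word $2$ has a
long letter. If $s_2(z)=0$, then $s_1(z-e_2)=1$, by \eqref{eq:comp}. Thus
$\|f_{21}\|\le s_2$, and \eqref{eq:f} becomes
\[
  f_{32}(z+e_3,t)=\neg\bigl(s_2(z)\vee f_{12}(z,t)\bigr),\qquad
  f_{12}(z+e_1,t)=\neg\bigl(\kappa(z)\vee f_{32}(z,t)\bigr).
\]
So $f_{12}(z+e_1+e_3,t)$ is a non-decreasing function of $f_{12}(z,t)$, and this
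function is determined by $s_2$ and $\kappa$. The translation
$\tau=(H/H_2)\tau_2$ is a multiple of $e_1+e_3$. It has shift $H$, so it
preserves $s_2$ and $\kappa$. Hence $(f_{12}(z+n\tau,t))_{n\in\Z}$ is an orbit of
one non-decreasing map, and it is constant. Thus $f_{12}$, and with it $f_{32}$,
has heap-period $H$. By symmetry, so do $f_{21}$ and $f_{31}$.

\smallskip\noindent
\emph{Step 3: obstructed staircases.} If $s_3(z)=1$, then $f_{23}$ vanishes on
$z+e_2+\Z\Delta$, and \eqref{eq:f} expresses $f_{13}$ on $z+\Z\Delta$ in terms of
$s_3$ and $f_{32}$. The case $s_3(z+e_2)=1$ is symmetric. Together with Step~1,
this shows that $f_{13}$ and $f_{23}$ are invariant under $(H/H_3)\tau_3$.
\end{proof}

\section{Threads of twos and threes}\label{sec:two}

Keep $H$ from Proposition~\ref{prop:one}, and let $\Gamma_H$ be the group of
translations whose shift is a multiple of $H$. The parent relation depends only
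on the signals, so $\Gamma_H$ preserves it. A \emph{thread} is a two-sided
infinite sequence of high edges, each of which is the parent of the next.

Modulo $\Gamma_H$, the parent relation is a partial map of a finite set, and the
threads are the lifts of its cycles. Hence each thread is invariant under a
non-zero translation, and is determined by any one of its edges. Following
parents from a high edge, we reach either a thread or an edge without a parent.

\begin{prop}\label{prop:two}
There is an integer $\omega$, with $1\le\omega\le2c$, such that
$\pi\mid\omega H$.
\end{prop}

\begin{proof}
By (H1)--(H3), it suffices to show that the values on the threads have
heap-period $\omega H$. An inner edge is never a parent, and the parent of a main
edge is a main edge. Since a thread is periodic, it consists either of side edges
or of main edges.

Along a thread of side edges only (H1) applies. Such a thread stays in one long
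$j$-plane and alternates between the directions $i$ and $k$, which are short at
all its sites. So the words $i$ and $k$ have no long letter, and
$\tau_j=e_i+e_k$ advances the thread by two edges. This preserves its values, and
$H_j\mid H$.

Now consider the main threads, and assume again that $X_3$ is empty. By (H1),
they pass only through corners of blocks in $X_1\cup X_2$. A thread that enters a
block $z$ in direction $3$ turns there, and turns again in the next block. It then
enters, in direction $3$, the block
\begin{equation}\label{eq:thread}
  \begin{cases}
    z+e_2+e_3,&\text{where } z,\,z+e_2\in X_1,\ \text{ or}\\
    z+e_1+e_3,&\text{where } z,\,z+e_1\in X_2.
  \end{cases}
\end{equation}
So $z_1+z_2-z_3$ is constant over these blocks, and the thread has the same value
on all its edges in direction $3$. Its \emph{trace} is the sequence of the numbers
$d=z_1-z_2$ at these blocks, indexed by $z_3$.

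Since $s$ is $\Delta$-invariant, the kind of a block depends only on $(d,z_3)$.
So two traces that agree at one level agree at the next. Suppose that they have
values $d<d'$ at one level. They could meet or cross at the next level only if
$d'-d\le2$, the first increases and the second decreases. By \eqref{eq:thread},
the blocks at $d,d+1$ would then lie in $X_2$, and those at $d'-1,d'$ in $X_1$.
This is impossible, because the two pairs overlap. Hence distinct traces never
meet or cross, and they are ordered like a subset of $\Z$.

If there is no main thread, put $\omega=1$. Otherwise choose one, and let
$\lambda\in\Gamma_H$ advance it once around its cycle. Then $\lambda$ permutes the
traces, preserves their order, and fixes one of them. So it fixes all of them.
Also $\lambda_1+\lambda_2-\lambda_3=0$. Therefore $\lambda$ maps every main thread
to itself, and it preserves the values.

Let $\omega H$ be the shift of $\lambda$. By Lemma~\ref{lem:anti}, distinct main
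edges represent distinct points, so the cycle has at most $H$ edges. Each step
increases the heap size by at least $1$ and at most $2c$. Hence
$1\le\omega\le2c$.
\end{proof}

\section{Some examples with long periods}\label{sec:ex}

In this section $a_1<a_2<a_3$, and we specify a word by one period. The first two
examples use only Theorem~\ref{thm:sumset}(ii).

\begin{example}
For $S=\{11,16,20\}$, the words $\Lg\Sh$, $\Lg\Sh\Sh$ and $\Lg\Lg\Sh$ give
$U_1=U_2=U_3=D=61$. So some seed has the \P-positions
\[
  \{0,36\}+\{0,31,46\}+\{0,27,54\}\pmod{61}.
\]
This explains a sporadic period noticed in \cite{MP}.
\end{example}

\begin{example}\label{ex:primes}
Let $S=\{1,b,b+1\}$, with $b$ odd, and let $1\le l<q\le b/4$, with $l$ odd. Put
$p=(b+l)/2$, and take the words
\[
  \Lg^{l}\Sh^{q-l},\qquad \Lg^{2q-1}\Sh^{p-2q+1},\qquad \Sh .
\]
By \eqref{eq:U} and \eqref{eq:D}, $U_1=U_2=D=2bq+l$ and $U_3=0$. So some seed has
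$\pi_0=2bq+l$.
\end{example}

For the higher values we need a converse to Sections~\ref{sec:one}
and~\ref{sec:two}.

\begin{lemma}[Realization]\label{lem:real}
Take three periodic words with $r_i\ge1$ and $D\mid U_i$ for all $i$. Let
$s:\Z^3\to\{0,e_1,e_2,e_3,\one\}$ be a periodic solution of \eqref{eq:s} that is
invariant under the translations of shift zero. Then there is a solution $G$ on
$\Z$ with main signals $s$ and side signals $f_{ij}(z,t)=s_i(z)$. In it, every
high main edge that leaves a site of a block in $X_1\cup X_2\cup X_3$ has a
parent. On each thread, taken modulo the translations of shift zero, either of
the two assignments of values allowed by \textup{(H1)} and \textup{(H2)} may be
prescribed, independently of the other threads.
\end{lemma}

\begin{proof}
If $s_j=0$ in a block, then \eqref{eq:face} gives $\tilde f_{ij}=s_i$ and
$\tilde f_{kj}=s_k$, and $s_is_k=0$. So \eqref{eq:spine} gives $\tilde s=s$ in
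every block, and \eqref{eq:side} and \eqref{eq:corner} both reduce to
\eqref{eq:s}. We fill in the other signals by \eqref{eq:signal}. In a block of
$X_j$ we have $\tilde f_{ji}=1$ and $\tilde f_{ki}=0$, so (H2) applies along spine
$i$, and (H1) applies at the corner.

Modulo the translations of shift zero, the parent relation is a forest, because
a parent represents a smaller heap. Each component contains either one edge
without a parent or one thread. In the first case (H1)--(H3) determine its
values, and in the second they allow two assignments. Any choice satisfies
\eqref{eq:local}, and descends from $\Z^3$ to $\Z$.
\end{proof}

In the next two examples the first two words are $\Lg\Sh^{q-1}$ and $\Lg\Sh^{q}$,
and we will have $U_1=U_2=D$ and $U_3=0$. Then $(q-1,0,0)$ has shift $D$, and the
translations of shift zero are generated by
\begin{equation}\label{eq:zero}
  (q-1,-q,0)\qquad\text{and}\qquad(0,0,r_3).
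\end{equation}

\begin{example}[A cubic period]\label{ex:cubic}
Let $S=\{2q-1,2q+1,4q\}$, with $q\ge2$, and let the third word be $\Sh$. Then
$U_1=U_2=D=4q^2+4q-1$ and $U_3=0$. Put every block in $X_3$. The main threads are
the staircases in direction $\Delta$. Label each of them by $z_1-z_2$ modulo
$2q-1$, where $z$ is any block that it enters in direction $1$. The translations
\eqref{eq:zero} preserve the labels. Give a thread the value three on its edges in
direction $1$ if its label is zero, and the value two otherwise. A translation of
shift $tD$ adds $t(q-1)$ to the labels, so it preserves the values only if
$2q-1$ divides $t$. Hence $\pi\ge(2q-1)D$.
\end{example}

\begin{example}[A quartic period]\label{ex:quartic}
Let $q\equiv7\pmod{390}$ be positive, and let $S=\{26q-15,26q+15,60q\}$. The first
two moves differ by $30$, and they are prime to $30$, so the ruleset is coprime.
Let the third word be $\Lg^2\Sh^{13}$. Then
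\[
  U_1=U_2=D=60q^2+56q-15,\qquad U_3=0 .
\]
Put $W=2q-1$, which is a multiple of $13$.

\emph{The ones.} We let $s$ depend only on $d=z_1-z_2$ and $z_3$. Then
\eqref{eq:s} holds, provided that each row $z_3=\text{const}$, read by increasing
$d$, is a concatenation of strings $F\,X_2\cdots X_2\,E\,X_1\cdots X_1$, and that
$F=E+e_3$. Start from the following pattern, where $\rho=d-4z_3$ modulo $13$.
\[
\begin{array}{|c|c|c|c|c|}
\hline
\rho&0&1,2,3&4&5,\dots,12\\ \hline
\text{block}&F&X_2&E&X_1\\ \hline
\end{array}
\]
Now alter the blocks with $d\equiv3,4\pmod W$. In the rows
$z_3\equiv0\pmod{13}$, replace $X_2,E$ by $E,X_1$. In the rows
$z_3\equiv1\pmod{13}$, replace $X_1,F$ by $F,X_2$. Both provisos still hold, and
the pattern is invariant under \eqref{eq:zero}. Its least period in $d$ is $W$,
because row $0$ has just one run of exactly two blocks $X_2$ in each stretch of
length $W$. Since $\gcd(q-1,W)=1$, the solutions from Lemma~\ref{lem:real} have
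$\pi_1=WD$.

\emph{The twos and threes.} Follow a main edge that enters a block with $\rho=1$
in direction $3$. By \eqref{eq:thread}, its descendants pass through blocks with
\[
  \rho=1,2,\qquad\text{then }\rho=11,10,\qquad\text{then }\rho=6,5,
\]
in three successive rows, and they return to $\rho=1$ after a displacement of
$(1,2,3)$. The altered blocks have $\rho\in\{3,4,12,0\}$, so they are never met.
Thus every such edge lies on a thread.

Label this thread by $2z_1-z_2$ modulo $3q-2$, where $z$ is any of its blocks
with $\rho=1$. The label is unchanged by $(1,2,3)$ and by the translations
\eqref{eq:zero}, and every residue occurs. Give the thread the value three on its
edges in direction $3$ if its label is zero, and the value two otherwise. A
translation of shift $t\pi_1$ adds $2tW(q-1)$ to the labels. The odd number
$3q-2$ is prime to both $W$ and $q-1$. So the values are preserved only if $3q-2$
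divides $t$, and $\pi\ge(3q-2)\pi_1$.

The smallest instance is $S=\{167,197,420\}$, with $\pi_0=3317$, $\pi_1=43121$
and $\pi\ge819299$.
\end{example}

\section{Two, three, four: the exponents fall into place}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Examples~\ref{ex:cubic} and~\ref{ex:quartic}. If $\pi_0$
divides the sum of two moves, then all upper bounds follow from
Lemma~\ref{lem:degenerate}, since $c\ge3$. So assume the second alternative of
Theorem~\ref{thm:sumset}(i), and let $a_3=c$.

For $i=1,2$ we have $0<U_i<2cp_i$ and $D\mid U_i$. By \eqref{eq:D},
\[
  D^2\le U_1U_2<4c^2p_1p_2\le2c^2D ,
\]
so that $\pi_0=D<2c^2$. By Lemma~\ref{lem:missing}, Proposition~\ref{prop:one}
applies. Its period $H$ divides $H_1H_2H_3/D^2$. By \eqref{eq:D} and
\eqref{eq:H},
\[
  \pi_1\le H\le\frac{8c^3(p_1p_2p_3)^2}{(2p_1p_2p_3)^2}=2c^3 .
\]
Proposition~\ref{prop:two} now gives $\pi\le2cH\le4c^4$.

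Finally, let $c=a+b$. Then $e_1+e_2-e_3\in\ker\phi$, so $\sigma_3$ is always
short. Thus $p_3=r_3=1$ and $U_3=0$, and $s$ is invariant under $e_3$. By
\eqref{eq:s}, $E$ is empty, and hence so is $F$. Again by \eqref{eq:s}, $X_1$ is
invariant under $e_1$, and $X_2$ under $e_2$. These two sets are disjoint, and
both are invariant under $e_3$, so one of them is empty. Since word $3$ has no
long letter, we may take $H$ to be a divisor of $\lcm(H_1,H_2)$. Then
\[
  \pi_1\le H\le \frac{H_1H_2}{D}\le\frac{4c^2p_1p_2}{2p_1p_2}=2c^2,
\]
and $\pi\le2cH\le4c^3$.
\end{proof}

For the lower bound in Theorem~\ref{thm:growth} we use an unconditional theorem
of Selberg \cite{Selberg}. For fixed $\vartheta$ with $19/77<\vartheta<1$, the
number of primes in $(x,x+x^\vartheta]$ is asymptotic to $x^\vartheta/\log x$, as
$x\to\infty$ outside a set of density zero. We need $\vartheta=1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
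Write $S=gS'$, where $S'$ is coprime, with largest move $c'$. The residue classes
modulo $g$ are $g$ games with ruleset $S'$ and independent seeds. The period of
the whole game is a multiple of the least common multiple of their periods, and
it divides $g$ times that number. This holds for outcomes as well as for
nim-values.

\smallskip\noindent
\emph{Upper bound.} By Theorem~\ref{thm:main}, the least common multiple is at
most $(4c'^4)^g$. For a second estimate, note that the nim-period of each class
divides one of
\[
  2\cdot a_k\cdot(a_i+a_j)\qquad\text{and}\qquad
  D\cdot\frac{H_1}{D}\cdot\frac{H_2}{D}\cdot\frac{H_3}{D}\cdot\omega ,
\]
formed for the ruleset $S'$. By \eqref{eq:D} and \eqref{eq:H}, $H_k/D\le c'$. So
each factor is at most $2c'^2$, and all these periods divide
$\lcm(1,\dots,2c'^2)^5$. By Chebyshev's estimate, this number is $\exp O(c'^2)$.
Since $gc'\le N$,
\[
  \min\{g\log c',\,c'^2\}\le(g\log c')^{2/3}(c'^2)^{1/3}\le(N\log N)^{2/3}.
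\]
Hence $\log\pi\le\log N+O((N\log N)^{2/3})$.

\smallskip\noindent
\emph{Lower bound.} Let $b$ be an odd integer nearest to $(N\log N)^{1/3}$. By
Example~\ref{ex:primes}, every odd integer in
\[
  I=\bigcup_{b/8\le q\le b/4}(2bq,\,2bq+q)
\]
is the least outcome period of $\{1,b,b+1\}$ for some seed. These intervals are
disjoint, they lie in $[b^2/4,b^2]$, and each has length at least $b/8$. So the
real numbers $x$ with $(x,x+x^{1/3}]\subset I$ form a set of measure
$\Omega(b^2)$. By Selberg's theorem, outside a subset of measure $o(b^2)$, each
such interval contains $\Omega(b^{2/3}/\log b)$ primes. A given prime is counted
for a set of $x$ of measure at most $b^{2/3}$. Hence $I$ contains
$\Omega(b^2/\log b)$ primes.

Also $N/(b+1)=\Omega(b^2/\log b)$. We can therefore choose $g$ distinct primes in
$I$, with $g=\Omega(b^2/\log b)$ and $g(b+1)\le N$. In the additive game
$\{g,gb,g(b+1)\}$, seed the residue classes so that these primes are their outcome
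periods. Then
\[
  \log\pi_0\ge g\log(b^2/4)=\Omega(b^2)=\Omega\bigl((N\log N)^{2/3}\bigr).
  \qedhere
\]
\end{proof}

\section{Open problems and discussion}\label{sec:open}

Our arguments use periodicity throughout, and they say nothing about how soon it
sets in.

\begin{question}
Is the preperiod of a three-move game bounded by a polynomial in $c$, uniformly
in the seed?
\end{question}

\begin{question}
Does $(N\log N)^{-2/3}\log M(N)$ converge? If it does, is the limit the same for
$M_0(N)$?
\end{question}

For a coprime additive ruleset, the sumset in Theorem~\ref{thm:sumset} is
governed by two words. For the \P-positions, the question of Larsson and Manabe on
seeds and bracket expressions thus leads to a question about words, which we have
not settled.

\begin{question}
For which pairs of words is the increasing enumeration of the sumset a bracket
expression on three terms?
\end{question}

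Finally, the method depends on there being only three moves.
Lemma~\ref{lem:steps}(i) holds because, two different moves above a \P-position, a
single option remains undecided. With a fourth move two options remain, and the
successor of a \P-position need no longer be unique.

\end{document}
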